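\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RAW}{\textup{\texttt{RAW-UCB}}}
\newcommand{\SCE}{\textup{\texttt{SCE}}}
\newcommand{\Screen}{\textup{\texttt{SCREEN}}}
\newcommand{\Cover}{\textup{\texttt{COVER}}}

\title{Rotting bandits that are both rested and restless\\ can be learned from a few sessions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a recommendation often falls for two reasons at once: the content gets old, and the audience gets tired of it. \citet{seznec2020} showed that one algorithm handles either kind of decay, but that no learner avoids linear regret when the two are mixed. We determine how long this obstacle lasts when the same problem is met repeatedly. With $M$ sessions of $T$ rounds, $K\le T$ arms, and noiseless rewards in $[0,1]$ that are arbitrary non-increasing functions of time and of the number of pulls, the minimax regret against the optimal policy is $\widetilde\Theta(T\min\{K,\sqrt M\})$. Noise of level $\sigma$ adds at most $\tO((\sigma^2K)^{1/4}(MT)^{3/4})$, which leaves the rate unchanged for long sessions. For such sessions, $\tO(1/\eps^2)$ of them suffice to find a policy within $\eps T$ of the optimum. This number does not depend on the horizon, is polylogarithmic in the number of arms, and is optimal up to logarithms when there are many arms. We also show that exact planning is NP-hard, whereas such a policy can be learned in polynomial time for every fixed $\eps$.
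\end{abstract}

\section{Introduction}

A news topic attracts fewer clicks as the evening goes on, and also as it is displayed again and again. An exercise teaches less once the class has moved on, and also once it has been practised. In bandit terms, the first effect in each example is \emph{restless} and the second is \emph{rested}. Applications rarely have only one of them.

\citet{seznec2020} introduced a model with both, in which the mean reward of an arm is any non-increasing function of time and of its number of pulls. They asked whether the optimal policy can be computed and whether it can be learned. Under a single kind of decay, the optimal policy is greedy and their algorithm \RAW{} learns it. Under \emph{mixed} decay, a good policy must save the arms that will keep their value and spend those that will not. Nothing tells the learner in time which are which, and they proved that every learner has linear regret.

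That argument concerns a learner who sees the problem once. A platform, however, serves one evening after another, and a tutoring system serves one class after another. What matters then is \emph{how many sessions} must be played badly before the optimal policy is known. The outlook seems poor: the model has $KT^2$ parameters and exponentially many states, and a session reveals only $T$ of the parameters. We show that the number of sessions needed hardly depends on the size of the problem.

\paragraph{Rotting bandits}
Rested decay was studied by \citet{heidari2016}, \citet{levine2017} and \citet{seznec2019}, and its minimax regret is $\widetilde\Theta(\sqrt{KT})$. Restless decay has the $T^{2/3}$ rate of variation budget bandits \citep{besbes2014,seznec2020}. \citet{genalti2024} connect the two through a graph that specifies which pulls trigger which decays, and they extend the analysis of \RAW{} to block-diagonal graphs. For the mixed model, we know of no earlier learning algorithm that exploits the decay to compete with the optimal policy.

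\paragraph{Learning over episodes}
Markovian bandits with resets were studied by \citet{jung2019} and \citet{gast2021}, without a monotonicity assumption. The most direct general approach to our problem is to view a session as one action of a combinatorial semi-bandit, which selects $T$ items among $KT^2$. This gives regret $\tO(\sqrt{KT^3M})$ \citep{kveton2015}, which improves on the trivial bound $MT$ only after about $KT$ sessions.

\medskip
We make three contributions.
\begin{itemize}
\item We give an algorithm, \SCE{} (Section~\ref{sec:algo}), with regret $\tO(T\min\{K,\sqrt M\}+(\sigma^2K)^{1/4}(MT)^{3/4})$ on every mixed rotting bandit (Section~\ref{sec:regret}). For long sessions, this improves on $MT$ after a number of sessions that is polylogarithmic in $K$.
\item We prove that the first term is necessary, even for noiseless binary rewards. This settles the minimax rate, up to logarithms, for all $K\le T$ and all $M$ without noise, and for long sessions with noise. When the noise term dominates, a gap remains between the exponents $2/3$ and $3/4$.
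\item We show that computing the optimal policy is NP-hard (Section~\ref{sec:model}), and that an $\eps T$-optimal policy can be computed, and learned, in polynomial time for fixed $\eps$ (Section~\ref{sec:pac}).
\end{itemize}

\section{Decreasing bandits over repeated sessions}
\label{sec:model}

There are $K$ arms and $M$ sessions of $T$ rounds, with $2\le K\le T$. We write $[n]\triangleq\{1,\dots,n\}$. The clock and the pull counts are reset at the start of each session. If the learner chooses arm $i$ at round $t$, and this is the $n$-th pull of $i$ in the session, it observes $\mu_i(t,n)$ plus noise. Given the past, the noise is centered and $\sigma^2$-sub-Gaussian. The learner knows $K,T,M$ and $\sigma\ge0$. It may randomize, and it may adapt both within and across sessions.

\paragraph{Decreasing rewards}
We use the general model of \citet{seznec2020} with bounded means. We do not assume that the decay is smooth or that its two causes can be separated.

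\begin{assumption}\label{ass}
Each $\mu_i:[T]\times[T]\to[0,1]$ is non-increasing in both arguments.
\end{assumption}

\paragraph{Learning problem}
A \emph{plan} is a sequence $\pi=(i_1,\dots,i_T)$ of arms. Its value is $J(\pi)\triangleq\sum_t\mu_{i_t}(t,n_t)$, where $n_t$ counts the pulls of $i_t$ up to and including round $t$. Since the dynamics are deterministic, the value of the optimal policy is $J^\star\triangleq\max_\pi J(\pi)$. If $\pi_s$ is the sequence played in session $s$, the regret is
\[
R_M\triangleq\sum_{s=1}^M\big(J^\star-J(\pi_s)\big).
\]
The setting of \citet{seznec2020} is $M=1$.

\paragraph{Oracle planning}
We first settle the complexity of the problem when $\mu$ is known.

\begin{proposition}\label{prop:planning}
Computing $J^\star$ from the table of the $\mu_i(t,n)$ is NP-hard. For every $\eps\in(0,1]$, a plan of value at least $J^\star-\eps T$ can be computed in time $K^{\cO(1/\eps)}\mathrm{poly}(T)$.
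\end{proposition}

\section{The \SCE{} algorithm}
\label{sec:algo}

\paragraph{Notation}
A \emph{slot} is a pair $(i,n)$, standing for the $n$-th pull of arm $i$. A \emph{cell} is a triple $(i,t,n)$. We identify a plan with the set of its $T$ cells. For a function $f$ on cells and a set $X$ of cells, we write $f(X)\triangleq\sum_{z\in X}f(z)$. Let
\[
\ell\triangleq4\lceil\log_2(KM)\rceil+8,\qquad
\Lambda\triangleq\ell+\log_2T,\qquad
c(h)\triangleq2\sigma\sqrt{\Lambda/h}.
\]
The notation $\cO$ hides only absolute constants, while $\tO$ also hides powers of $\Lambda$.

\paragraph{Accurate averages}
An average of $h$ observations is \emph{accurate} if it is within $c(h)$ of the average of their means. In every average that we consider, the inclusion of an observation is determined before it is made. By the Azuma--Hoeffding inequality, a given such average is formed and inaccurate with probability at most
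\begin{equation}\label{eq:conc}
2e^{-2\Lambda}\le2^{1-2\ell}\,T^{-2}.
\end{equation}

\paragraph{Screening the slots}
The first step discards most of the $KT$ slots. Given an integer $q<K$, $\Screen(q)$ draws $\ell$ partitions of the arms into $q$ groups. Each arm picks its group uniformly, independently across arms and partitions. This yields $\ell q$ groups $G_a$.

For each non-empty group, we play one session of \RAW{} on the arms of that group. That is, we pull the arm with the largest index
\[
\min\Big\{1,\ \min_h\big(\widehat\mu_i^{\,h}+c(h)\big)\Big\},
\]
where $\widehat\mu_i^{\,h}$ averages the last $h$ observations of $i$ in this session. An arm not yet pulled has index $1$. Let $u_a(t)$ be the largest index at round $t$, with $u_a(t)=0$ if $G_a$ is empty.

Let $H_t$ consist of the $\ell q/2$ labels $a$ with the largest $u_a(t)$, ties being broken arbitrarily. An arm is \emph{suspect} at round $t$ if the labels of all its $\ell$ groups lie in $H_t$. Let $\overline N_i$ be the largest number of pulls of $i$ in any of these sessions. The output is the vector of \emph{caps}
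\[
d_i\triangleq\overline N_i+\#\{t: i\text{ is suspect at round }t\}.
\]
Each screening session is myopic and may be far from optimal. Together, however, they locate the slots of a near-optimal plan.

\begin{lemma}\label{lem:screen}
With probability at least $1-2^{1-\ell}$, we have $\sum_id_i\le(\ell+4)qT$, and some plan that pulls each arm $i$ at most $d_i$ times has value at least
\[
J^\star-\frac{4\ell T}{q}-10\Big(\frac{\sigma^2\Lambda KT^2}{q}\Big)^{1/3}.
\]
\end{lemma}

Running a greedy rule on the parts of a random partition is an idea from distributed submodular maximization \citep{barbosa2015,mirrokni2015}. Suspect arms are defined as in list-decodable group testing \citep{indyk2010}.

\paragraph{Regular plans}
We cut a session into \emph{blocks} of $w\triangleq\max\{1,\lfloor T/(KM)\rfloor\}$ rounds, and we group the blocks into \emph{periods} of $p\triangleq\lceil T/(Mw)\rceil$ blocks. The last block and the last period may be shorter. A plan is \emph{regular} if it plays a single arm in each block and, within each period, plays the arms in non-decreasing order of their labels. Given caps with $\sum_id_i\ge T$, let $\Pi_d$ be the set of regular plans that give at most $\lceil d_i/w\rceil$ blocks to each arm $i$.

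\begin{lemma}\label{lem:regular}
\textup{(i)} If $\pi$ pulls each arm $i$ at most $d_i$ times, some plan in $\Pi_d$ has value at least $J(\pi)-2T/M$.
\textup{(ii)} Together, the plans in $\Pi_d$ use at most $T+\sum_id_i$ slots and $2K^2MT$ cells.
\textup{(iii)} For any function $f$ on cells, $f(\pi)$ can be maximized over $\Pi_d$ in time $K^{\cO(M)}\mathrm{poly}(T)$.
\end{lemma}

\paragraph{Evaluating many plans at once}
The procedure $\Cover(\cP,\eps)$ estimates the value of every plan in a set $\cP\subseteq\Pi_d$ while playing only plans from $\cP$. Let $D\ge T$ be the number of slots used by $\cP$, and set $\tau\triangleq\eps T/\ell$ and $\eta\triangleq\eps/(12\ell)$.

We split the used slots of each arm into consecutive \emph{rows}. The row that starts at pull number $n$ has $\max\{1,\lfloor\eta n\rfloor\}$ slots, except that the last row may be shorter. Let $\rho$ be the total number of rows, let $h$ be the smallest positive integer with $4c(h)\le\eta$, and let
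\[
m\triangleq\Big\lceil\frac{2(D+h\rho)}{\eta T}\Big\rceil .
\]
The procedure keeps two functions $U$ and $L$ on cells, and their width $W\triangleq(U-L)_+$. It plays \emph{batches} of $m$ plans. After a batch, it updates each cell $(i,t,n)$ from the pulls of this batch in the row of $(i,n)$, sorted by round with ties broken by session.
\begin{itemize}
\item If at least $h$ of them occur at rounds $\le t$, it averages the last $h$ of these and adds $c(h)$. It lowers $U$ to this value if the value is smaller.
\item If at least $h$ of them occur at rounds $\ge t$, it averages the first $h$ of these and subtracts $c(h)$. It raises $L$ to this value if the value is larger.
\end{itemize}

\begin{algorithm}[t]
\caption{$\Cover(\cP,\eps)$}\label{alg:cover}
\begin{algorithmic}[1]
\State $U\gets1$; $L\gets0$; $\cZ\gets$ the set of cells used by $\cP$
\Loop\Comment{\emph{one stage}}
\State $\cF\gets\emptyset$; $\cZ'\gets\emptyset$
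\While{some $\pi\in\cP$ has $W((\pi\cap\cZ)\setminus\cZ')>\tau$}\Comment{\emph{nothing is played here}}
\State $\cF\gets\cF\cup\{\pi\}$; $\cZ'\gets\cZ'\cup(\pi\cap\cZ)$
\EndWhile
\State \textbf{if} $\cF=\emptyset$ \textbf{then return} the estimates $\widehat J(\pi)\triangleq U(\pi)$
\Repeat
\State Draw $m$ plans independently and uniformly from $\cF$; play them; update $U$ and $L$
\Until{$W(\cZ')\le|\cF|\tau/2$}
\State $\cZ\gets\cZ'$
\EndLoop
\end{algorithmic}
\end{algorithm}

The cost of Algorithm~\ref{alg:cover} is governed by the number of slots, and not by the number of cells.

\begin{lemma}\label{lem:cover}
Let $\emptyset\ne\cP\subseteq\Pi_d$ and $1/M\le\eps\le1$. The expected number of sessions played by $\Cover(\cP,\eps)$ is
\[
\cO\Big(\frac{\ell^2D}{\eps T}+\frac{\Lambda^7\sigma^2K}{\eps^4T}\Big).
\]
With probability at least $1-2^{-\ell}$, we have $|\widehat J(\pi)-J(\pi)|\le2\eps T$ for all $\pi\in\cP$.
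\end{lemma}

\paragraph{Screen, Cover and Eliminate (\SCE)}
Algorithm~\ref{alg:main} combines the two procedures with phased elimination \citep{evendar2006}. It is interrupted when the $M$ sessions are used up. Its tuning involves
\[
S\triangleq(\sigma^2K)^{1/4}(MT)^{3/4}.
\]

\begin{algorithm}[t]
\caption{\SCE}\label{alg:main}
\begin{algorithmic}[1]
\State $q\gets\lceil\sqrt M+S/T\rceil$
\State \textbf{if} $q<K$ \textbf{then} $d\gets\Screen(q)$ \textbf{else} $d\gets(T,\dots,T)$
\State $\cP_1\gets\Pi_d$
\For{$j=1,\dots,\lfloor\log_2M\rfloor$}
\State $\widehat J\gets\Cover(\cP_j,2^{-j})$
\State $\cP_{j+1}\gets\{\pi\in\cP_j:\widehat J(\pi)\ge\max_{\cP_j}\widehat J-4\cdot2^{-j}T\}$
\EndFor
\State Play any surviving plan in all remaining sessions
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithmic complexity}
We do not claim that \SCE{} runs in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, no learner with its regret guarantee runs in time polynomial in $K,T$ and $M$ (Appendix~\ref{app:planning}). Section~\ref{sec:pac} gives a variant that is polynomial for every fixed accuracy.

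\section{Mixed rotting bandits}
\label{sec:regret}

\paragraph{Lower bounds}
The first bound shows that the difficulty found by \citet{seznec2020} persists well beyond the first session. In both statements, the noise is i.i.d.\ $\mathcal N(0,\sigma^2)$.

\begin{proposition}\label{prop:lb}
Let $\sigma\ge0$, and let $k$ be an integer with $4\le k\le K/5$. For any learner, there is an instance satisfying Assumption~\ref{ass}, with means in $\{0,1\}$, on which the following holds with probability at least $1/2$: each of the first $\lfloor k^2/8\rfloor$ sessions loses at least $T/(10k)$. Moreover, for all $2\le K\le T$ and $M\ge1$, any learner has an instance with
\[
\E[R_M]\ge\frac{T\min\{K,\sqrt M\}}{3200}.
\]
\end{proposition}

The second bound carries the restless construction of \citet{besbes2014} and \citet{seznec2020} over to repeated sessions.

\begin{proposition}\label{prop:noise}
If $\sigma>0$ and $1\le4MT/(\sigma^2K)\le T^3$, any learner has a restless instance satisfying Assumption~\ref{ass} with $\E[R_M]\ge(\sigma^2K)^{1/3}(MT)^{2/3}/26$.
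\end{proposition}

\paragraph{Upper bound}
Our main result holds for all values of the parameters.

\begin{theorem}\label{thm:main}
On any instance satisfying Assumption~\ref{ass}, \SCE{} has expected regret
\[
\E[R_M]=\cO\Big(T\min\{K,\sqrt M\}\log^4(KM)+(\sigma^2K)^{1/4}(MT)^{3/4}\log^4(KMT)\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
The minimax regret is $\widetilde\Theta(T\min\{K,\sqrt M\})$ whenever $\sigma^2KM^3\le T\min\{K,\sqrt M\}^4$. This covers all noiseless problems, and all problems with $M\le K^2$ and $T\ge\sigma^2KM$.
\end{corollary}

Indeed, the condition says exactly that $S\le T\min\{K,\sqrt M\}$. Outside this range, we do not know whether the noise term of Theorem~\ref{thm:main} or that of Proposition~\ref{prop:noise} should be improved.

\paragraph{How much does mixing cost?}
Consider noiseless rewards. If the decay is only rested or only restless, the learner loses $\cO(K)$ per session from the start. Mixing costs the equivalent of $\min\{K,\sqrt M\}$ whole sessions, and there are two regimes.

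During the first $K^2$ sessions, the average loss per round is of order $1/\sqrt M$, whatever the number of arms. Monotonicity is essential here. If each round had its own random good arm, order $K$ sessions would be needed to earn a constant fraction of the optimum.

After $K^2$ sessions, the regret is of order $KT$ and grows at most polylogarithmically. Up to logarithms, the price of mixing is therefore paid once, and does not accumulate with the number of sessions.

\subsection*{Proof sketch (full proofs in Appendices~\ref{app:screen} to~\ref{app:lower})}

\paragraph{Lower bound}
We build an instance in which $k^2$ plans are nearly tied. Each of them commits a constant fraction of the session to one of $k$ arms, at one of $k$ starting times, and this arm dies slightly too early. Finishing the job with a second arm does not help, because that arm is needed at the end of the session. For one hidden pair of an arm and a starting time, the arm survives. A session can test at most four pairs.

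\paragraph{Upper bound}
For Lemma~\ref{lem:screen}, take a pull of the optimal plan that is deeper than screening ever went on that arm. Unless the arm is suspect, this pull is worth no more than the index observed at that round in half of the screening sessions. We remove $\ell$ random groups from the optimal plan, at a cost of $\ell T/q$, and replace the deep pulls by replaying the sessions of these groups. Suspect arms cannot be replaced, but there are at most $4q$ of them per round.

For Lemma~\ref{lem:cover}, consider one slot in the noiseless case. When $m+1$ plans use it at various rounds, the value seen by each plan lies between the values seen by its two neighbours in time. These gaps sum to at most $2$. By symmetry, $m$ random plans determine the value of a further random plan up to $2D/m$ on average. This leave-one-out count is in the spirit of the sampling lemmas of \citet{clarkson1995} and \citet{gartner2001}. It says nothing about a plan chosen after seeing the data. The stages of \Cover{} turn it into a guarantee for every plan: each stage halves the total width of the cells that still matter, and sets aside cells on which no plan has much width.

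Elimination then costs $\tO(D+S)$. Screening reduces $D$ to $\tO(qT)$, at a price of $\tO(MT/q)$ plus a noise term. Balancing the two gives $T\sqrt M$, and skipping the screening gives $KT$.

\section{Finding a near-optimal plan}
\label{sec:pac}

\paragraph{Setup}
The learner now receives an accuracy $\eps\in(0,1]$, plays as few sessions as it can, and outputs a plan. We use $M\triangleq\lceil20/\eps\rceil$ as a tuning parameter in the definitions of Section~\ref{sec:algo}; it no longer limits the number of sessions. We compute the caps as in line~2 of Algorithm~\ref{alg:main}, with
\[
q\triangleq\lceil\ell M+\sigma^2\Lambda KM^3/T\rceil .
\]
We then call $\Cover(\Pi_d,1/M)$ once and output a maximizer of $\widehat J$ over $\Pi_d$.

\paragraph{Theoretical guarantees}
Without elimination, every search over plans is handled by Lemma~\ref{lem:regular}(iii).

\begin{theorem}\label{thm:pac}
Under Assumption~\ref{ass}, the output has value at least $J^\star-\eps T$ with probability at least $1-\eps$. The expected number of sessions is
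\[
\cO\Big(\ell^4\min\Big\{\frac K\eps,\frac1{\eps^2}\Big\}+\frac{\Lambda^7\sigma^2K}{\eps^4T}\Big),\qquad\text{where }\ell=\cO(\log(K/\eps)).
\]
The running time is $K^{\cO(1/\eps)}$ times a polynomial in $T$ and the number of sessions.
\end{theorem}

The second term vanishes as the horizon grows. Counting the output as one more session, Proposition~\ref{prop:lb} shows that $\Omega(1/\eps^2)$ sessions are necessary when $\eps$ is small and $K\ge1/\eps$.

\appendix

\section{Outline}
\begin{itemize}
\item Appendix~\ref{app:planning} treats planning (Lemma~\ref{lem:regular} and Proposition~\ref{prop:planning}).
\item Appendix~\ref{app:screen} analyzes \Screen{} (Lemma~\ref{lem:screen}).
\item Appendix~\ref{app:cover} analyzes \Cover{} (Lemma~\ref{lem:cover}).
\item Appendix~\ref{app:upper} proves Theorems~\ref{thm:main} and~\ref{thm:pac}.
\item Appendix~\ref{app:lower} proves Propositions~\ref{prop:lb} and~\ref{prop:noise}.
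\end{itemize}
We often use $\ell\ge12$ and $KM\le2^{\ell/4-2}$. We also use the following telescoping bound. If $(f_j)_{j\in\mathbb Z}$ is non-increasing with values in $[0,1]$, then for all positive integers $g$ and $P$,
\begin{equation}\label{eq:tele}
\sum_{j=1}^P(f_{j-g}-f_j)\le g
\qquad\text{and}\qquad
\sum_{j=1}^P(f_j-f_{j+g})\le g .
\end{equation}

\section{Planning}
\label{app:planning}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(i) Split the pulls of each arm in $\pi$ into consecutive bundles of $w$ pulls, the last one possibly shorter. Rank all bundles by the round of their first pull. Let $\kappa=K$ if $w>1$ and $\kappa=0$ otherwise.

The bundle of rank $j$ starts at a round $t\ge(j-\kappa)w$. This is clear if $w=1$. Otherwise, all but at most $K$ of the first $j$ bundles are followed by another of these $j$ bundles on the same arm, so they are full and end before $t$.

Delete the first $\kappa+p-1$ bundles and give one block to each remaining bundle, in order. They fit in the session by the previous inequality. Assign the unused blocks arbitrarily within the caps, which is possible because $\sum_i\lceil d_i/w\rceil\ge\lceil T/w\rceil$. Finally, apply a stable sort by arm within each period. The resulting plan lies in $\Pi_d$.

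Sorting delays a block by at most $p-1$ positions. Hence a remaining bundle of rank $j$ now ends by round $(j-\kappa)w$, and none of its pulls is made later than in $\pi$. Their pull numbers have not increased either. By Assumption~\ref{ass}, only the deleted bundles are lost, and they are worth at most $\kappa w+(p-1)w\le2T/M$.

(ii) Arm $i$ is pulled at most $d_i+w-1$ times, and $K(w-1)\le T$. Every cell $(i,t,n)$ of a regular plan has $n\equiv t\pmod w$. Since $w\ge T/(2KM)$, there are at most $2KM$ such values of $n$ for each pair $(i,t)$.

(iii) There are at most $M$ periods, each with at most $p\le2K$ blocks. Process the arms in increasing order. As a state, keep the number of blocks already assigned in each period. There are at most $(2K+1)^M$ states. The states before and after arm $i$ determine all of its cells, and whether it respects its cap. Dynamic programming therefore gives the maximum.
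\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:planning}]
For the approximation scheme, apply Lemma~\ref{lem:regular} with $M=\lceil2/\eps\rceil$, $d_i=T$ and $f=\mu$.

\citet{lenstra1980} proved that the following problem is NP-hard. We are given $T$ unit-time jobs with due dates, partitioned into chains. We must schedule them on one machine, respecting the order of each chain, so as to minimize the number of late jobs.

Create one arm per chain. If chain $i$ has an $n$-th job, with due date $\delta_{i,n}$, set
\[
\mu_i(t,n)=\frac{T+1-n+\mathbf 1\{t\le\delta_{i,n}\}}{T+1},
\]
and set $\mu_i(t,n)=0$ otherwise. Assumption~\ref{ass} holds. If a plan pulls an arm beyond the end of its chain, another chain is unfinished. Deleting the surplus pull, advancing all later pulls, and appending a job of the unfinished chain strictly increases the value. Thus optimal plans are feasible schedules. The value of a feasible schedule is a constant minus its number of late jobs divided by $T+1$.
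\end{proof}

On these instances, a suboptimal plan loses at least $1/(T+1)$. Simulate a learner with the guarantee of Theorem~\ref{thm:main}, taking $\sigma=0$ and $M$ a large enough polynomial in $T$. By Markov's inequality, it plays an optimal plan at least once with probability at least $1/2$. A polynomial running time would therefore imply $\mathrm{NP}=\mathrm{RP}$.

\section{Analysis of \Screen}
\label{app:screen}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
\textbf{Size of the caps.}
Fix a set $X$ of $\ell q/2$ labels. Suppose that it contains a fraction $x_j$ of the labels of the $j$-th partition. The $x_j$ have mean $1/2$, so a given arm has all its labels in $X$ with probability $\prod_jx_j\le2^{-\ell}$. The probability that this holds for at least $4q$ arms is at most $(K2^{-\ell})^{4q}\le2^{-3\ell q}$.

There are at most $2^{\ell q}$ sets $X$. Hence, with probability at least $1-2^{-\ell}$, at most $4q$ arms are suspect at any round, whatever the sets $H_t$ are. As $\sum_i\overline N_i\le\ell qT$, we get $\sum_id_i\le(\ell+4)qT$. Note also that $\sum_id_i\ge T$ always holds.

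\textbf{Guarantees of \RAW.}
Each arm takes part in $\ell$ sessions and has at most $T^2$ windows of consecutive pulls in each. By \eqref{eq:conc}, all these averages are accurate except with probability $2\ell K2^{-2\ell}\le2^{-\ell}$. From now on, we fix an outcome of the screening on which they are accurate.

The index of an arm is then at least the mean of its last pull. By Assumption~\ref{ass},
\begin{equation}\label{eq:dom}
\mu_i(t,n)\le u_a(t)\qquad\text{for all }i\in G_a,\ t\in[T]\text{ and }n>\overline N_i .
\end{equation}
Let $r_a(t)$ be the mean of the pull made at round $t$ of session $a$, with $r_a(t)=0$ for an empty group. In the same way, $r_a(t)\le u_a(t)$.

Fix an integer $g\ge1$. Let $f_1\ge f_2\ge\cdots$ be the means of the successive pulls of one arm in session $a$, with $f_n=1$ for $n\le0$. Just before its $n$-th pull, the index of this arm is at most $f_{n-g}+2c(g)$. By \eqref{eq:tele},
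\[
\sum_t\big(u_a(t)-r_a(t)\big)\le|G_a|g+2Tc(g).
\]
The groups have average size $K/q$, and $H_t$ contains half of the labels. Therefore,
\begin{equation}\label{eq:slack}
\sum_t\frac1{|H_t|}\sum_{a\in H_t}\big(u_a(t)-r_a(t)\big)\le\frac{2Kg}q+4Tc(g).
\end{equation}

\textbf{A plan within the caps.}
Let $(i_t,t,n_t)_{t\le T}$ be the cells of an optimal plan. For the analysis only, draw labels $a_1,\dots,a_\ell$ independently and uniformly, and let $B=\bigcup_jG_{a_j}$. Let $a(t)$ be the first draw that lies in $H_t$, if there is one. Say that there is a \emph{collision} at round $t$ if the arm pulled at round $t$ of session $a(t)$ also belongs to the group of one of the other $\ell-1$ draws. We fill round $t$ as follows.
\begin{enumerate}
\item If $i_t\in B$, leave it blank.
\item Otherwise, if $n_t\le\overline N_{i_t}$ or $i_t$ is suspect at round $t$, pull $i_t$.
\item Otherwise, repeat the pull made at round $t$ of session $a(t)$. Leave the round blank if $a(t)$ does not exist, if its group is empty, or if there is a collision.
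\end{enumerate}

An arm $i\notin B$ is pulled only under rule~2. It is thus pulled at most $d_i$ times, on a subset of its rounds in the optimal plan. Each of these pulls earns at least as much as it does in the optimal plan.

An arm $i\in B$ is pulled only under rule~3, and only if it belongs to the group of exactly one draw $a$. It is then pulled on a subset of its rounds in session $a$. Hence it is pulled at most $\overline N_i$ times, and its pull at round $t$ earns at least $r_a(t)$.

Now delete the blank rounds, advance the pulls, and complete the plan arbitrarily within the caps. This does not decrease the value.

\textbf{Value of this plan.}
Under rule~3, arm $i_t$ is not suspect, so it belongs to some $G_a$ with $a\notin H_t$. By \eqref{eq:dom} and the definition of $H_t$,
\[
\mu_{i_t}(t,n_t)\le u_a(t)\le u_{a(t)}(t)
\]
whenever $a(t)$ exists. Under any of the three rules, the loss at round $t$ is therefore at most
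\[
\mathbf 1\{i_t\in B\}+\mathbf 1\{a(t)\text{ does not exist}\}+\mathbf 1\{\text{collision}\}+\big(u_{a(t)}(t)-r_{a(t)}(t)\big),
\]
where the last term is $0$ if $a(t)$ does not exist.

Every arm belongs to a fraction $1/q$ of the groups, so the first event has probability at most $\ell/q$. The second has probability $2^{-\ell}\le1/q$. For the third, condition on the position and the value of $a(t)$. Earlier draws are uniform on the complement of $H_t$, and later draws are uniform on all labels. Each of their groups contains a given arm with probability at most $2/q$, so a collision has probability at most $2\ell/q$. Finally, when $a(t)$ exists, it is uniform on $H_t$.

By \eqref{eq:slack}, the expected total loss is at most
\[
\frac{(3\ell+1)T}q+\frac{2Kg}q+4Tc(g).
\]
Take $g=\max\{1,\lceil(\sigma^2\Lambda)^{1/3}(Tq/K)^{2/3}\rceil\}$. Since $K\le T$, this is at most $4\ell T/q+10(\sigma^2\Lambda KT^2/q)^{1/3}$. Some outcome of the draws does at least as well as the expectation.
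\end{proof}

\section{Analysis of \Cover}
\label{app:cover}

For a row of arm $i$ with pull numbers $\{n_0,\dots,n_1\}$, let $\mu^+(t)\triangleq\mu_i(t,n_0)$ and $\mu^-(t)\triangleq\mu_i(t,n_1)$. We also regard $\mu^+$ and $\mu^-$ as functions on cells, so that $\mu^-\le\mu\le\mu^+$. They can differ by $1$ on a given cell, but they are close along any plan.

\begin{lemma}\label{lem:rows}
Every $\pi\in\cP$ satisfies $\mu^+(\pi)-\mu^-(\pi)\le\eta T$.
\end{lemma}

\begin{proof}
Suppose that $\pi$ pulls a given arm $N$ times, with means $f_1\ge\dots\ge f_N$, and set $f_n=0$ for $n>N$. Rows with a single slot contribute nothing. Any other row $\{n_0,\dots,n_1\}$ reached by $\pi$ has at most $\eta n_0\le\eta N$ slots.

A pull in this row, at round $t$, comes no earlier than pull $n_0$, and no later than pull $n_1$ if the latter takes place. Hence $\mu^+(t)\le f_{n_0}$ and $\mu^-(t)\ge f_{n_1}$. The differences $f_{n_0}-f_{n_1}$ sum to at most $1$ over the rows, so the arm contributes at most $\eta N$. We conclude by summing over the arms.
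\end{proof}

Given a batch and a cell $z$ at round $t$, consider the pulls of the batch in the row of $z$. Let $t^-$ be the round of the $h$-th latest among those at rounds $\le t$. Let $t^+$ be the round of the $h$-th earliest among those at rounds $\ge t$. Define
\[
\overline W(z)\triangleq\mu^+(t^-)-\mu^-(t^+)+4c(h)\ge0,
\]
where $\mu^+(t^-)=1$ if $t^-$ does not exist and $\mu^-(t^+)=0$ if $t^+$ does not exist. This quantity depends only on the multiset of plans in the batch.

Call a batch \emph{accurate} if all averages used in its update are accurate. After an accurate batch, we have $U(z)\le\mu^+(t^-)+2c(h)$ and $L(z)\ge\mu^-(t^+)-2c(h)$, so that $W\le\overline W$.

\begin{lemma}\label{lem:loo}
Let $\pi_0,\dots,\pi_m$ be i.i.d.\ random plans in $\cP$. Let $\overline W_{-s}$ be the function $\overline W$ of the batch obtained by leaving out $\pi_s$. Then $\E[\overline W_{-0}(\pi_0)]\le\tau/4$.
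\end{lemma}

\begin{proof}
Fix the plans and a row with $b$ slots, and let $g=h+b$. List the pulls of all $m+1$ plans in this row, at rounds $t_1\le\dots\le t_P$. Use the conventions $\mu^+(t_j)=1$ for $j\le0$ and $\mu^-(t_j)=0$ for $j>P$.

Each plan contributes at most $b$ entries to the list. Hence, if the $j$-th entry belongs to $\pi_s$ and $j>g$, at least $h$ of the $g$ preceding entries belong to other plans. The same holds for the $g$ following entries if $j+g\le P$. The cell $z_j$ of this entry therefore satisfies
\[
\overline W_{-s}(z_j)\le\mu^+(t_{j-g})-\mu^-(t_{j+g})+4c(h).
\]
By \eqref{eq:tele}, the sum of the right-hand side over $j$ is at most
\[
2(h+b)+\sum_{j=1}^P\big(\mu^+(t_j)-\mu^-(t_j)+4c(h)\big).
\]
We sum over the rows, and use Lemma~\ref{lem:rows} and $4c(h)\le\eta$:
\[
\sum_{s=0}^m\overline W_{-s}(\pi_s)\le2(h\rho+D)+2(m+1)\eta T\le3(m+1)\eta T .
\]
The $m+1$ terms on the left have the same distribution, and $3\eta T=\tau/4$.
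\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
\textbf{Number of stages.}
The width of a cell never increases. When a non-empty $\cF$ has just been built, we have $W(\cZ)\ge W(\cZ')>|\cF|\tau$, because each of its plans brought new cells of width more than $\tau$. The stopping rule thus makes each stage at least halve $W(\cZ)$.

By Lemma~\ref{lem:regular}(ii) and $\eps\ge1/M$, we initially have
\[
W(\cZ)\le2K^2M^2\eps T\le2^{\ell/2-3}\eps T.
\]
At the start of stage $\ell$, we would have $W(\cZ)\le2^{-\ell/2-2}\eps T\le\tau$, which forces $\cF=\emptyset$. Hence there are at most $\ell$ stages.

\textbf{Number of sessions.}
Condition on everything that precedes a batch. Since $\cZ'\subseteq\bigcup_{\pi\in\cF}\pi$, Lemma~\ref{lem:loo} gives
\[
\E[\overline W(\cZ')]\le\sum_{\pi\in\cF}\E[\overline W(\pi)]\le|\cF|\tau/4 .
\]
By Markov's inequality, $\overline W(\cZ')\le|\cF|\tau/2$ with probability at least $1/2$.

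The update uses at most two averages per row and round, that is, at most $2KT^2$ in total. By \eqref{eq:conc}, the batch is inaccurate with probability at most $4K2^{-2\ell}\le1/6$. Each batch therefore ends its stage with conditional probability at least $1/3$, and the expected number of batches is at most $3\ell$.

The first pull numbers of successive rows grow by a factor of at least $1+\eta/2$. Hence $\rho\le K(1+4\ln T/\eta)\le4K\Lambda/\eta$. We also have $\rho\le D$ and $h\le1+64\sigma^2\Lambda/\eta^2$, so
\[
h\rho\le D+256\,\sigma^2K\Lambda^2/\eta^3 .
\]
With $\eta=\eps/(12\ell)$, $D\ge T$ and $\ell\le\Lambda$, the bound $3\ell m$ on the expected number of sessions has the stated order.

\textbf{Accuracy.}
Every cell used by $\cP$ belongs to the set $\cZ\setminus\cZ'$ of exactly one stage, since $\cZ'=\emptyset$ in the last stage. When the while loop of a stage exits, every $\pi\in\cP$ has width at most $\tau$ on this set. At termination, we thus have $W(\pi)\le\ell\tau=\eps T$ for all $\pi\in\cP$.

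The expected number of inaccurate batches is at most $3\ell\cdot4K2^{-2\ell}\le2^{-\ell}$. Suppose that there is none. In a given row, a pull at a round $\le t$ has mean at least $\mu^-(t)$, and a pull at a round $\ge t$ has mean at most $\mu^+(t)$. Hence $U\ge\mu^-$ and $L\le\mu^+$. By Lemma~\ref{lem:rows},
\[
J(\pi)-\eta T\le\mu^-(\pi)\le U(\pi)\le L(\pi)+\eps T\le\mu^+(\pi)+\eps T\le J(\pi)+(\eta+\eps)T.\qedhere
\]
\end{proof}

\section{Upper bounds}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the algorithm run to its end, and count only the first $M$ sessions. It calls \Cover{} at most $\ell$ times. The conclusions of Lemmas~\ref{lem:screen} and~\ref{lem:cover} thus hold for all calls, except with probability $(\ell+2)2^{-\ell}\le1/M$. This exception contributes at most $T$ to the expected regret. We work on the complementary event and write $J_1\triangleq\max_{\cP_1}J$.

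\textbf{Cost of restricting the plans.}
Suppose that $q<K$. The screening sessions cost at most $\ell qT$. Since $M\le q^2$, $S\le qT$ and $S^4=\sigma^2KM^3T^3$, Lemmas~\ref{lem:screen} and~\ref{lem:regular} give
\[
M(J^\star-J_1)\le2T+\frac{4\ell MT}q+10\Big(\frac{\Lambda S^4}{qT}\Big)^{1/3}\le2T+4\ell qT+10\Lambda^{1/3}S .
\]
If $q\ge K$, there is no screening and $M(J^\star-J_1)\le2T$. In both cases, $\cP_1$ uses at most $D_1\triangleq2\ell T\min\{K,q\}$ slots.

\textbf{Cost of elimination.}
Write $\eps_j=2^{-j}$. The estimates of phase $j$ have error at most $2\eps_jT$. Hence a maximizer of $J$ over $\cP_1$ is never eliminated, and every plan in $\cP_{j+1}$ has value at least $J_1-8\eps_jT$. Each session of phase $j$ therefore loses at most $16\eps_jT$ relative to $J_1$; for $j=1$ this is trivial. The sessions after the last phase lose at most $16T$ in total.

The number of sessions counted in phase $j$ is at most $M$, and its expectation is also bounded by Lemma~\ref{lem:cover}. The expected loss of this phase is thus
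\[
\cO\Big(\ell^2D_1+\min\big\{\eps_jMT,\ \Lambda^7\sigma^2K\eps_j^{-3}\big\}\Big).
\]
The two terms in the minimum are geometric in $j$, and they cross at the value $\Lambda^{7/4}S$. The sum over the phases is $\cO(\ell^3D_1+\Lambda^{7/4}S)$.

\textbf{Conclusion.}
Altogether, $\E[R_M]=\cO(\ell^4T\min\{K,q\}+\Lambda^{7/4}S)$. The theorem follows from $T\min\{K,q\}\le2T\min\{K,\sqrt M\}+S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
The conclusions of Lemmas~\ref{lem:screen} and~\ref{lem:cover} hold except with probability $3\cdot2^{-\ell}\le\eps$. By the choice of $q$, screening loses at most $4T/M+10T/M$. The restriction to regular plans loses $2T/M$, and maximizing $\widehat J$ instead of $J$ loses $4T/M$. The total is $20T/M\le\eps T$.

Screening uses at most $\ell\min\{K,q\}$ sessions. The number $D$ of slots is always at most $KT$, so Lemmas~\ref{lem:screen} and~\ref{lem:regular} give $\E[D]=\cO(\ell T\min\{K,q\})$. By Lemma~\ref{lem:cover}, the expected number of sessions is
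\[
\cO\big(\ell^3M\min\{K,q\}+\Lambda^7\sigma^2KM^4/T\big),
\]
which gives the stated bound after substituting $q$.

Each plan added to $\cF$ brings a new cell. Hence \Cover{} searches over $\Pi_d$ at most $\ell(KT^2+1)$ times. Each search, and the final maximization of $\widehat J$, is an instance of Lemma~\ref{lem:regular}(iii). All other steps are polynomial in $T$, $1/\eps$ and the number of sessions.
\end{proof}

\section{Lower bounds}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
\textbf{Construction.}
Let $v=\lfloor T/(5k)\rfloor\ge T/(10k)$. We measure rounds, pull numbers and rewards in units of $v$, and write $x=t/v$ and $y=n/v$. The base instance $\mu^0$ has $k$ \emph{helpers} and $k$ \emph{candidates}. Their means equal $1$ on the following regions:
\begin{align*}
\text{helpers:}&\quad\{x\le2k,\ y\le2\}\cup\{x\le4k,\ y\le1\},\\
\text{candidates:}&\quad\{x\le4k,\ x+y\le6k-2\}\cup\{x\le5k,\ y\le1\}.
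\end{align*}
All other means are $0$, including those of the remaining arms. For $i,j\in[k]$, the instance $\mu^{i,j}$ adds the rectangle $\{x\le3k+j,\ y\le3k-j\}$ to the region of candidate $i$. All regions are closed downwards, so Assumption~\ref{ass} holds.

\textbf{On $\mu^{i,j}$, some plan earns $5k-1$.}
Play $j$ helpers for two units each. Play candidate $i$ for $3k-j$ units, which ends at time $3k+j$. Play the other $k-j$ helpers for one unit each, which ends at time $4k$. Finally, play the other $k-1$ candidates for one unit each. All these pulls have mean $1$.

\textbf{On $\mu^0$, no plan earns more than $5k-2$.}
Call a candidate \emph{deep} if it has a pull of mean $1$ with $y>1$. A deep candidate has used up its first unit by time $4k$.

With no deep candidate, the helpers earn at most $2k$ and the candidates at most $k$. With two or more, at most $k-2$ can be earned after time $4k$. The claim holds in both cases.

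Suppose that there is exactly one, and let $(x,y)$ be its last pull of mean $1$. It earns at most $y$, and $x+y\le6k-2$. Let $x'=\max\{x,2k\}$. Then $x'+y\le6k-2$ as well, because $x<2k$ implies $y<2k$.

Let $e_a\le2$ be what helper $a$ earns by time $x'$, so that $\sum_ae_a\le x'-y$. After time $x'$, this helper earns at most $(1-e_a)_+\le1-e_a/2$. Counting at most $k-1$ for the other candidates, the plan earns at most
\[
y+\sum_a\Big(1+\frac{e_a}2\Big)+(k-1)\le\frac{x'+y}2+2k-1\le5k-2 .
\]

\textbf{A session tests at most four pairs.}
The instances $\mu^{i,j}$ and $\mu^0$ differ only on candidate $i$, at points with
\[
3k+j-2<x\le3k+j\qquad\text{and}\qquad3k-j-2<y\le3k-j .
\]
Say that a session \emph{tests} $(i,j)$ if it contains such a pull. This requires more than $2k-2\ge3k/2$ units on candidate $i$ by time $4k$. Hence a session tests at most two candidates.

If it tested both $(i,j)$ and $(i,j')$ with $j'\ge j+2$, the pull testing $(i,j')$ would come later and have a smaller pull number. This is impossible, so each candidate is tested with at most two values of $j$.

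\textbf{Conclusion.}
Run the learner on $\mu^0$ for $\lfloor k^2/8\rfloor$ sessions. It tests at most half of the $k^2$ pairs, so some pair $(i,j)$ remains untested with probability at least $1/2$. Run it on $\mu^{i,j}$ with the same noise and internal randomness. On that event, the two runs coincide and each session loses at least $v$. This proves the first claim.

For the second claim, let $\nu=\min\{K,\sqrt M\}$. If $\nu\ge20$, take $k=\lfloor\nu/5\rfloor\ge\nu/10$. Then $k^2/16\le\lfloor k^2/8\rfloor\le M$, and
\[
\E[R_M]\ge\frac12\cdot\frac{k^2}{16}\cdot\frac T{10k}\ge\frac{\nu T}{3200}.
\]
If $\nu<20$, we use the example of \citet{seznec2020}. Let $T_0=\lfloor T/2\rfloor$. Arm~2 has mean $1/2$ up to round $T_0$. Arm~1 has mean $1$ either always, or only for its first $T_0$ pulls. All other means are $0$. The two instances agree during the first $T_0$ rounds of the first session. If arm~2 is pulled $N$ times on average in these rounds, the two expected regrets are at least $N/2$ and $(T_0-N)/2$. One of them is at least $T_0/4\ge T/12\ge\nu T/3200$.
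\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Let $\Upsilon=\lceil(4MT/(\sigma^2K))^{1/3}\rceil\le T$ and $\Delta=1/\Upsilon$. Take $\Upsilon$ consecutive intervals of $\lfloor T/\Upsilon\rfloor$ rounds, and set all means to $0$ afterwards. In the $j$-th interval, one arm has mean $1-(j-1)\Delta$ and the others have mean $1-j\Delta$. These good arms are drawn independently and uniformly. Over all sessions, each interval contains $n=M\lfloor T/\Upsilon\rfloor$ pulls.

Fix $j$ and the good arms of the other intervals. Let $N_i$ count the pulls of arm $i$ in interval $j$. Let $\E_i$ refer to the instance where $i$ is good in this interval, and $\E_0$ to the instance where no arm is. The Kullback--Leibler divergence from the latter to the former is $\E_0[N_i]\Delta^2/(2\sigma^2)$. By Pinsker's and Jensen's inequalities,
\[
\frac1K\sum_i\E_i[N_i]\le\frac nK+\frac{n\Delta}{2\sigma}\sqrt{\frac nK}\le\frac{3n}4,
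\]
because $n\Delta^2/(\sigma^2K)\le1/4$. The average regret is therefore at least $\Upsilon\Delta n/4\ge MT/(8\Upsilon)$. We conclude with $\Upsilon\le2(4MT/(\sigma^2K))^{1/3}$.
\end{proof}

\end{document}
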